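\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\w}{\bm{w}}
\newcommand{\we}{\widetilde{\bm{w}}}
\newcommand{\e}{\bm{e}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\tran}{{\sf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for\\ Privatized Graph Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph federated learning, a network of servers trains a common model, and noise is added to the messages to protect the clients' data. The convergence theorem of Rizk and Sayed quantifies the cost of this noise. Existing proofs of such results either couple the error of the network centroid to a separate estimate of the disagreement among servers, or construct a fixed point of the noiseless algorithm and then locate it. We prove the theorem with neither step. One use of the Cauchy--Schwarz inequality gives a scalar recursion for the total error, with explicit constants and a step-size condition that does not involve the graph. A short variation treats perturbations that cancel at the centroid. Their effect stays bounded as the step size decreases, and an example shows that it need not vanish.
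\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} fits a model to data held by many clients, who report their updates to a server. Rizk and Sayed \cite{GFL} replaced the single server by a graph of servers and allowed every message to be perturbed for privacy. Their main theorem \cite[Thm.~1]{GFL} says that, for a small step size $\mu$, the error $\we_{c,i}$ of the average server model settles exponentially fast at the level
\begin{equation}\label{eq:target}
\E|\we_{c,i}|^2\le O(\mu)\sigma_s^2+O(\mu+\mu^{-1})\sigma_{g_c}^2+O(\mu^3).
\end{equation}
Here $\sigma_s^2$ measures the stochastic gradients at the optimum, and $\sigma_{g_c}^2$ measures the added noise. The obstacle to proving this is that the servers hold different data. Their gradients do not vanish at the global optimum, so the optimum is in general not a fixed point, even without noise.

Earlier analyses deal with this obstacle in two ways. The first bounds the disagreement among the servers and inserts the bound into a recursion for the centroid. This is the plan of \cite{GFL}, where the proofs are omitted. It is carried out in \cite{PGFL}, which also allows several local epochs, and it underlies the analyses of decentralized stochastic gradient descent (SGD) in \cite{koloskova,takezawa}. The second way compares the iterates with the true fixed point of the noiseless algorithm \cite{chen,vogels,larsson,versini}. The simplest treatment we know, due to Larsson and Michelusi \cite{larsson}, is of this kind and covers noisy links. It establishes a contraction through a mean Hessian theorem, obtains a fixed point from Banach's theorem, bounds the distance from that point to the optimum, and applies a convergence theorem for noisy contractions.

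These methods give finer information about the bias than \eqref{eq:target} asks for. In this work, we follow only the total squared distance of the servers to the optimum. The troublesome gradients sum to zero over the network, and the combination step contracts zero-sum vectors by a factor that is independent of $\mu$. This contraction absorbs them within a single iteration (Lemma~\ref{lem:abs}). What remains is the usual one-step calculation for SGD on one machine, with the gradient noise measured at the optimum as in \cite{moulines,needell}. The scalar inequality inside Lemma~\ref{lem:abs} is also familiar from disagreement estimates such as those in \cite{PGFL,koloskova}. The simplification comes from applying it to the whole error, so that no second quantity has to be tracked.

We first prove the theorem for general additive perturbations. We then turn to the hybrid privacy scheme of \cite{GFL}.

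\section{Problem Set Up}
There are $P$ servers with $K$ clients each. Client $k$ of server $p$ holds data $x_{p,k,1},\dots,x_{p,k,N_{p,k}}$, and the client and server risks are
\begin{equation*}
J_{p,k}(w)\eqdef\frac{1}{N_{p,k}}\sum_{n=1}^{N_{p,k}}Q_{p,k}(w;x_{p,k,n}),\quad
J_p\eqdef\frac1K\sum_{k=1}^K J_{p,k}.
\end{equation*}
The network seeks the minimizer $w^o\in\mathbb{R}^M$ of $\frac1P\sum_pJ_p$. We write $|\cdot|$ for the Euclidean norm.

The algorithm of \cite{GFL} starts from arbitrary fixed models $\w_{p,0}$. At iteration $i$, server $p$ selects a set $\mathcal{L}_{p,i}$ of $L$ clients, and each of them selects a mini-batch $\mathcal{B}_{p,k,i}$ of size $B_{p,k}$. The update, aggregation and combination steps are
\begin{align}
\w_{p,k,i}&=\w_{p,i-1}-\frac{\mu}{B_{p,k}}\sum_{b\in\mathcal{B}_{p,k,i}}\!\!\nabla Q_{p,k}(\w_{p,i-1};x_{p,k,b}),\notag\\
\bm{\psi}_{p,i}&=\frac1L\sum_{k\in\mathcal{L}_{p,i}}(\w_{p,k,i}+\g_{p,k,i}),\notag\\
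\w_{p,i}&=\sum_{m=1}^Pa_{mp}(\bm{\psi}_{m,i}+\g_{mp,i}),\label{eq:alg}
\end{align}
where $\g_{p,k,i}$ and $\g_{mp,i}$ are the perturbations added by clients and servers, and $A=[a_{mp}]$ holds the weights of the graph. We collect the gradients and the perturbations into
\begin{align*}
\bm{G}_{p,i}(w)&\eqdef\frac1L\sum_{k\in\mathcal{L}_{p,i}}\frac1{B_{p,k}}\sum_{b\in\mathcal{B}_{p,k,i}}\nabla Q_{p,k}(w;x_{p,k,b}),\\
\bm{n}_{p,i}&\eqdef\sum_{m=1}^Pa_{mp}\Big(\g_{mp,i}+\frac1L\sum_{k\in\mathcal{L}_{m,i}}\g_{m,k,i}\Big).
\end{align*}
Then \eqref{eq:alg} reads
\begin{equation}\label{eq:compact}
\w_{p,i}=\sum_{m=1}^Pa_{mp}\big(\w_{m,i-1}-\mu\bm{G}_{m,i}(\w_{m,i-1})\big)+\bm{n}_{p,i}.
\end{equation}
The centroid is $\w_{c,i}\eqdef\frac1P\sum_p\w_{p,i}$, its error is $\we_{c,i}\eqdef w^o-\w_{c,i}$, and the noise that reaches it is $\g_{c,i}\eqdef\frac1P\sum_p\bm{n}_{p,i}$.

\section{Performance Analysis}
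\subsection{Modeling Conditions}
The first two conditions are the hypotheses of \cite[Thm.~1]{GFL}, except that we do not need the individual losses to be convex.

\begin{assumption}[Combination matrix]\label{ass:A}
The matrix $A$ is symmetric and doubly stochastic, and the spectral radius $\lambda$ of $A-\frac1P\mathbf{1}\mathbf{1}^\tran$ is less than $1$.\qed
\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{ass:J}
Each $J_{p,k}$ is $\nu$-strongly convex with $\nu>0$, and each $\nabla Q_{p,k}(\cdot;x_{p,k,n})$ is $\delta$-Lipschitz. In particular, $\nu\le\delta$.\qed
\end{assumption}

The third condition spells out the random model that is implicit in \cite{GFL}. Let $\F_i$ denote the history through iteration $i$.

\begin{assumption}[Sampling and perturbations]\label{ass:N}
Given $\F_{i-1}$, the clients and their mini-batches are sampled uniformly, and $\g_{c,i}$ has zero mean. The $\bm{n}_{p,i}$ have bounded second moments.\qed
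\end{assumption}

Perturbations on different links may be arbitrarily correlated, and the gradients need not be bounded. Our bounds involve
\begin{align*}
\sigma_s^2&\eqdef\frac{2}{PK}\sum_{p,k}\frac1{N_{p,k}}\sum_{n}|\nabla Q_{p,k}(w^o;x_{p,k,n})|^2,\\
\sigma_n^2&\eqdef\sup_i\frac1P\sum_p\E|\bm{n}_{p,i}|^2,\qquad
\sigma_c^2\eqdef\sup_i\E|\g_{c,i}|^2.
\end{align*}
The constant $\sigma_s^2$ is the one in \cite{GFL}. That paper describes its $\sigma_{g_c}^2$ term only as depending on the variances of the perturbations. We take $\sigma_{g_c}^2$ to be $\sigma_n^2$, and consider the other natural readings after Theorem~\ref{thm:main}.

\subsection{Error Recursion}
A \emph{network vector} is a list $\bv=(\bv_p)_{p=1}^P$ of square-integrable random vectors in $\mathbb{R}^M$. We put the expectation inside the inner product:
\begin{equation*}
\langle\bv,\bv'\rangle\eqdef\frac1P\sum_{p=1}^P\E\,\bv_p^\tran\bv'_p,\qquad\|\bv\|^2\eqdef\langle\bv,\bv\rangle.
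\end{equation*}
Let $\bar\bv$ be the list with all entries equal to $\frac1P\sum_p\bv_p$, and let $\check\bv\eqdef\bv-\bar\bv$ be the zero-sum part of $\bv$. Lists with equal entries are orthogonal to zero-sum lists. Write $(A\bv)_p\eqdef\sum_ma_{mp}\bv_m$. By Assumption~\ref{ass:A},
\begin{equation}\label{eq:mix}
A\bar\bv=\bar\bv,\qquad A\check\bv\text{ is zero-sum},\qquad\|A\check\bv\|\le\lambda\|\check\bv\|,
\end{equation}
and hence $\|A\bv\|\le\|\bv\|$.

Now set $\bm{n}_i\eqdef(\bm{n}_{p,i})_p$ and
\begin{align*}
\e_i&\eqdef(\w_{p,i}-w^o)_p,&\bm{q}_i&\eqdef(\bm{G}_{p,i}(w^o))_p,\\
\h_i&\eqdef(\bm{G}_{p,i}(\w_{p,i-1}))_p-\bm{q}_i,&\bu_i&\eqdef\bm{n}_i-\mu A\bm{q}_i.
\end{align*}
Subtracting $w^o$ from \eqref{eq:compact} gives $\e_i=A(\e_{i-1}-\mu\h_i)+\bu_i$. Since $A\bar\bu_i=\bar\bu_i$, this is
\begin{equation}\label{eq:rec}
\e_i=A(\e_{i-1}-\mu\h_i+\bar\bu_i)+\check\bu_i.
\end{equation}

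The map $\bm{G}_{p,i}$ is an average of $\delta$-Lipschitz maps, and its mean given $\F_{i-1}$ is the gradient of the $\nu$-strongly convex function $J_p$. Therefore
\begin{equation}\label{eq:h}
\|\h_i\|\le\delta\|\e_{i-1}\|,\qquad\langle\e_{i-1},\h_i\rangle\ge\nu\|\e_{i-1}\|^2.
\end{equation}
Every entry of $\bar\bu_i$ equals $\g_{c,i}-\frac\mu P\sum_p\bm{G}_{p,i}(w^o)$, and $\sum_p\nabla J_p(w^o)=0$. Also, Jensen's inequality gives $\|\bm{q}_i\|^2\le\sigma_s^2/2$. Therefore
\begin{equation}\label{eq:u}
\E[\bar\bu_i\mid\F_{i-1}]=0,\qquad\|\bu_i\|^2\le\mu^2\sigma_s^2+2\sigma_n^2.
\end{equation}
By induction on $i$, all of these vectors are square-integrable.

\subsection{Generalized Convergence Results}
The input $\check\bu_i$ in \eqref{eq:rec} need not have zero mean, so its cross term with the error does not disappear. The next lemma lets the graph absorb that term.

\begin{lemma}[Absorption of zero-sum inputs]\label{lem:abs}
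For every network vector $\bv$ and every zero-sum network vector $\bm{d}$,
\begin{equation*}
\|A\bv+\bm{d}\|^2\le\|\bv\|^2+\frac{\|\bm{d}\|^2}{1-\lambda^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Use \eqref{eq:mix} and orthogonality, and then the Cauchy--Schwarz inequality with the unit vector $(\lambda,\sqrt{1-\lambda^2})$:
\begin{align*}
\|A\bv+\bm{d}\|^2&\le\|\bar\bv\|^2+(\lambda\|\check\bv\|+\|\bm{d}\|)^2\\
&\le\|\bar\bv\|^2+\|\check\bv\|^2+\frac{\|\bm{d}\|^2}{1-\lambda^2}.\qedhere
\end{align*}
\end{proof}

The coefficient of $\|\bv\|^2$ is exactly one, so none of the small contraction supplied by the gradient step is lost.

\begin{theorem}[Mean-square convergence]\label{thm:main}
Let Assumptions \ref{ass:A}--\ref{ass:N} hold and let $0<\mu\le\nu/(2\delta^2)$. For every $i\ge0$, we have $\E|\we_{c,i}|^2\le\|\e_i\|^2$ and
\begin{equation}\label{eq:main}
\|\e_i\|^2\le(1-\mu\nu)^i\|\e_0\|^2+\frac{2\mu\sigma_s^2+4\mu^{-1}\sigma_n^2}{\nu(1-\lambda^2)}.
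\end{equation}
\end{theorem}
\begin{proof}
The first claim holds because $\E|\we_{c,i}|^2=\|\bar\e_i\|^2$. For the second, apply Lemma~\ref{lem:abs} to \eqref{eq:rec}. Then expand the square, using \eqref{eq:h}, $\langle\e_{i-1},\bar\bu_i\rangle=0$ and $\|\bar\bu_i-\mu\h_i\|^2\le2\|\bar\bu_i\|^2+2\mu^2\|\h_i\|^2$:
\begin{align*}
\|\e_i\|^2&\le\|\e_{i-1}+(\bar\bu_i-\mu\h_i)\|^2+\frac{\|\check\bu_i\|^2}{1-\lambda^2}\\
&\le(1-2\mu\nu+2\mu^2\delta^2)\|\e_{i-1}\|^2+2\|\bar\bu_i\|^2+\frac{\|\check\bu_i\|^2}{1-\lambda^2}\\
&\le(1-\mu\nu)\|\e_{i-1}\|^2+\frac{2\|\bu_i\|^2}{1-\lambda^2}.
\end{align*}
Insert \eqref{eq:u} and sum the geometric series.
\end{proof}

This proves \eqref{eq:target}. The exponentially decaying term, which \eqref{eq:target} suppresses, is at most $\mu^3\|\e_0\|^2$ once $i\ge3\ln(1/\mu)/(\mu\nu)$, and no $O(\mu^3)$ remainder survives in the limit. The bound also controls the average error of the individual servers.

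Other readings of $\sigma_{g_c}^2$ lead to the same conclusion whenever it is true. If $\sigma_{g_c}^2$ bounds the second moment of each perturbation given the selected clients, then $\sigma_n^2\le4\sigma_{g_c}^2$ by Jensen's inequality. Suppose instead that it means $\sigma_c^2$, and that the perturbations are centered and uncorrelated given the selected clients. All weights are nonnegative, so $\E\,\bm{n}_{p,i}^\tran\bm{n}_{m,i}\ge0$ for all $p,m$, and hence $\sigma_n^2\le P\sigma_c^2$. In both cases \eqref{eq:main} gives \eqref{eq:target}. For general correlated perturbations, \eqref{eq:target} is false with $\sigma_c^2$ alone, as Theorem~\ref{thm:lower} will show.

\subsection{Performance of the Hybrid Scheme}
The proof of the main theorem is complete. We now examine its application in \cite{GFL}, which combines two mechanisms. The clients use masks that cancel at their server \cite{bonawitz}. The servers use graph-homomorphic perturbations \cite{vlaski}: server $m$, with $a_{mm}>0$, draws a fresh vector $\g_{m,i}$ of independent centered Laplace entries of variance $\sigma_g^2$, and sets
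\begin{equation*}
\g_{mp,i}=\g_{m,i}\ \ (p\ne m),\qquad\g_{mm,i}=-\frac{1-a_{mm}}{a_{mm}}\g_{m,i}.
\end{equation*}
Then $\bm{n}_i=(A-I)(\g_{p,i})_p$, so $\sigma_c=0$ and $\sigma_n^2\le4M\sigma_g^2$.

To exploit this cancellation, we show that the factor $\mu^{-1}$ need only multiply $\sigma_c^2$. Bounds of this form appear in \cite{PGFL,enforcing}. We obtain one from \eqref{eq:rec} by subtracting the accumulated zero-sum input, in the spirit of perturbed iterate analysis \cite{mania}.

\begin{theorem}[Cancellation at the centroid]\label{thm:hybrid}
Under the conditions of Theorem~\ref{thm:main}, put $r\eqdef(\mu^2\sigma_s^2+2\sigma_n^2)^{1/2}/(1-\lambda)$. Then
\begin{align*}
\E|\we_{c,i}|^2\le{}&\Big(1-\frac{\mu\nu}{4}\Big)^i\|\e_0\|^2\\
&+\frac{8\mu\sigma_s^2+16\mu^{-1}\sigma_c^2}{\nu}+\frac{10\delta^2r^2}{\nu^2}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\z_0=0$ and $\z_i=A\z_{i-1}+\check\bu_i$. By \eqref{eq:mix} and \eqref{eq:u}, $\z_i$ is zero-sum and $\|\z_i\|\le r$. The vector $\y_i\eqdef\e_i-\z_i$ is $\F_i$-measurable, has $\bar\y_i=\bar\e_i$, and satisfies
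\begin{equation*}
\y_i=A(\y_{i-1}-\mu\h_i+\bar\bu_i).
\end{equation*}
Write $t=\|\e_{i-1}\|$. By \eqref{eq:h} and \eqref{eq:u}, $\langle\y_{i-1},\h_i\rangle\ge\nu t^2-\delta rt$ and $\langle\y_{i-1},\bar\bu_i\rangle=0$. Expanding as before gives
\begin{equation*}
\|\y_i\|^2\le\|\y_{i-1}\|^2-\mu\nu t^2+2\mu\delta rt+2\|\bar\bu_i\|^2.
\end{equation*}
Since $2\delta rt\le\nu t^2/2+2\delta^2r^2/\nu$, $t^2\ge\frac12\|\y_{i-1}\|^2-r^2$ and $\nu\le\delta$,
\begin{equation*}
\|\y_i\|^2\le\Big(1-\frac{\mu\nu}4\Big)\|\y_{i-1}\|^2+2\|\bar\bu_i\|^2+\frac{5\mu\delta^2r^2}{2\nu}.
\end{equation*}
Finally, $\bar\bu_i=\bar{\bm{n}}_i-\mu\bar{\bm{q}}_i$ gives $\|\bar\bu_i\|^2\le\mu^2\sigma_s^2+2\sigma_c^2$. Sum the geometric series and use $\E|\we_{c,i}|^2=\|\bar\y_i\|^2\le\|\y_i\|^2$.
\end{proof}

The hybrid scheme thus has limiting error $O(\mu)\sigma_s^2+O(1)\sigma_g^2$, which confirms the assertion in \cite{GFL} that it removes the $\mu^{-1}$ term. The discussion there also says that the remaining effect of the server noise is of order $\mu$. The later bound \cite[Cor.~1]{PGFL} has order one, as ours does, and this order cannot be improved.

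\begin{theorem}[Persistence of the server noise]\label{thm:lower}
There is a problem satisfying Assumptions \ref{ass:A}--\ref{ass:N}, with $\sigma_s=\sigma_c=0$, on which the hybrid scheme has
\begin{equation*}
\liminf_{i\to\infty}\E|\we_{c,i}|^2\ge\sigma_g^2/32\qquad\text{for all }0<\mu\le\tfrac12.
\end{equation*}
\end{theorem}
\begin{proof}
Take $P=2$, $K=L=M=1$ and $a_{mp}=\frac12$. Give both clients the single loss $Q(w)=w^2+\frac12w|w|$. Then $Q'(w)=2w+|w|$, so $\nu=1$, $\delta=3$, $w^o=0$ and $\sigma_s=0$. For $i\ge1$, the two server models are $\w_{c,i}\pm\bm{\xi}_i$, where $\bm{\xi}_i=\frac12(\g_{2,i}-\g_{1,i})$. Hence
\begin{align*}
\w_{c,i+1}&=(1-2\mu)\w_{c,i}-\frac\mu2\big(|\w_{c,i}+\bm{\xi}_i|+|\w_{c,i}-\bm{\xi}_i|\big)\\
&\le(1-2\mu)\w_{c,i}-\mu|\bm{\xi}_i|.
\end{align*}
Jensen's inequality, applied to $\g_{1,i}$, gives $\E|\bm{\xi}_i|\ge\frac12\E|\g_{2,i}|=\sigma_g/\sqrt8$. Taking expectations and iterating, we find $\limsup_i\E\,\w_{c,i}\le-\sigma_g/\sqrt{32}$. The claim follows from $\E|\we_{c,i}|^2\ge(\E\,\w_{c,i})^2$.
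\end{proof}

The perturbations cancel in the average of the models, but they do not cancel after passing through a nonlinear gradient. A related bias, caused by gradient noise on nonquadratic risks, is studied in \cite{dieuleveut,versini}.

\section{Conclusion}
We derived the convergence theorem of \cite{GFL} from one scalar recursion, using only the definitions and the inequalities of Jensen and Cauchy--Schwarz. The argument needs no disagreement estimate, fixed point or Hessian. The same error recursion shows that only the noise reaching the centroid is amplified by $\mu^{-1}$. The remaining noise has a bounded effect, which a smaller step size cannot in general remove.

\end{document}
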